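\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lp}[1]{\bigl\|#1\bigr\|_{L^p}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Log-Log Bits Suffice: The Quantization Threshold of Q-GADMM\\ and Its Extension to Linear Distributed Learning Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many communication-efficient learning algorithms, including quantized group ADMM (Q-GADMM), scale each message by its largest entry and round every coordinate stochastically to $b$ bits. Standard guarantees measure the Euclidean size of the rounding error, which in dimension $d$ is small only once $b\approx\frac12\log_2 d$. We show that linear iterations need exponentially fewer bits. Unmodified Q-GADMM with $b=\frac12\log_2\ln d+O(1)$ converges linearly on every least-squares problem, whatever the number of workers, the conditioning and the penalty. Seven bits cover all $d\le10^{16}$, and the convergence exponent approaches that of full precision exponentially fast in $b$. The threshold is tight up to an additive constant. Nearest rounding, and unbiased rounding that is correlated across coordinates, need at least $\frac12\log_2d-O(1)$ bits. The result also holds locally for smooth non-quadratic losses. Finally, we prove a transfer theorem: every linear method with a dimension-free guarantee for contractive compressors keeps its rate with $\frac12\log_2\ln d+O(1)$ bits on a uniform grid, and with $\log_2\ln\ln d+O(1)$ bits on a floating-point grid.
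\end{abstract}

\section{Introduction}

In decentralized machine learning, workers train a common model by repeatedly exchanging vectors with their neighbors. For large models these exchanges dominate the cost of training, so the vectors are quantized. One of the simplest quantizers sends the largest magnitude $R$ in the vector, places $2^b$ equally spaced levels in $[-R,R]$, and rounds each coordinate up or down at random, without bias. Versions of it appear in QSGD \cite{qsgd}, TernGrad \cite{tern} and LEAD \cite{lead}.

Elgabli et al.\ \cite{qgadmm} applied this quantizer to the model differences of group ADMM (GADMM) \cite{gadmm}. On linear regression, their algorithm Q-GADMM matched the speed of GADMM with a small fixed $b$. Their convergence theorem assumes that the quantization steps are non-increasing and summable. When $b$ is fixed, however, the steps are produced by the iteration itself. Rounding errors enter later messages, enlarge their ranges, and so cause larger errors. The basic question is how many bits keep this feedback stable.

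The usual approach treats the quantizer as an unbiased compressor with relative variance $\omega$. Here $\omega$ is of order $d/4^b$ in the worst case, which suggests that $\frac12\log_2d$ bits are needed. This accounting allows the error energy of all $d$ coordinates to land on one coordinate of a later message. A fixed linear map is very unlikely to do that to independent errors. Each later coordinate sees a weighted sum with cancellations, and taking the largest of $d$ such sums costs only a factor $\sqrt{\log d}$. We turn this observation into the following results.

\begin{itemize}
\item Q-GADMM converges linearly on all convex quadratic problems if $(2^b-1)^2>418(1+\ln d)$. The condition involves neither the network, the data nor the penalty. We also bound the loss in speed (Theorem~\ref{t:main}).

\item The same number of bits gives local convergence for twice differentiable convex losses (Theorem~\ref{t:local}).

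\item For general linear methods, existing Euclidean compression guarantees transfer to this quantizer with a polylogarithmic number of levels (Theorem~\ref{t:transfer}). For example, an accelerated gradient method that sends one stochastic sign per coordinate gains a digit every $O(\sqrt\kappa\log d)$ iterations on quadratics with condition number $\kappa$.

\item With $\frac12\log_2\ln d-O(1)$ bits, Q-GADMM diverges in mean on a well-conditioned two-worker problem. If independent rounding is replaced by nearest rounding or by correlated unbiased rounding, it diverges even with $\frac12\log_2 d-O(1)$ bits (Theorem~\ref{t:lower}).
\end{itemize}

\section{Related Works}

Most analyses of compressed optimization assume either an unbiased compressor with bounded relative variance \cite{qsgd,diana,lead} or a contractive compressor \cite{choco,ef21,cgt}. A uniform grid scaled by the largest entry meets these assumptions with constant parameters only if it has about $\sqrt d$ levels, even when zero is a level. The factor $\sqrt d$ also appears in worst-case analyses of deterministic scalar quantization of differences \cite{magn,dq}. For Q-GADMM, the extension to bipartite graphs \cite{cq} proves a linear rate by adapting the number of bits so that the steps shrink geometrically. Recent quantized ADMM variants \cite{han,wei} have guarantees with a quantization-dependent error term.

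The dependence on $d$ can be reduced by changing the encoder. Variable-length codes \cite{qsgd,mich} and Kashin representations \cite{kashin} reach $O(1)$ bits per coordinate. A fresh random rotation of every message makes $O(\sqrt{\log d})$ uniform levels sufficient \cite{suresh}, through the same bound on a maximum of $d$ sums that we use. Without a transform or a variable-length code, exponentially spaced grids give bounded variance with $O(\log d)$ levels \cite{natural}. These results are not restricted to quadratic losses. We show that in linear iterations the plain encoder needs only $O(\sqrt{\log d})$ levels. For methods that tolerate contractive compression, an exponentially spaced grid needs only $O(\log\log d)$ levels.

Cancellation among stochastic rounding errors is well known in numerical analysis \cite{chm}. Low-precision stochastic gradient descent is studied in \cite{desa,wang}. Our question concerns the stability of a range that is itself driven by past errors. Lemma~\ref{l:range} is a maximum-norm counterpart of the mean-square small-gain theorem \cite{lu}. The proofs also use a martingale inequality \cite{rio}, the Douglas--Rachford form of ADMM \cite{eb}, the separation argument behind the lossless S-procedure \cite{mt}, and comparison in the convex order by backward induction \cite{pages}.

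\section{Problem Formulation and Algorithm}

Consider $N\ge2$ workers on a connected bipartite graph, whose two sides are called heads and tails. Worker $n$ has degree $\nu_n$ and a convex loss $f_n$ on $\R^d$. The workers solve
\begin{equation}
\text{minimize }\sum_{n=1}^Nf_n(\theta_n)\quad\text{subject to }\theta_n=\theta_m\text{ whenever }n\sim m .
\end{equation}
We assume that a minimizer exists. Unless stated otherwise, each $f_n$ is quadratic with Hessian $H_n\succeq0$. This includes all least-squares problems, also underdetermined ones. Throughout,
\[
s=2^b-1,\qquad \ell=1+\ln d,\qquad p=2\ell .
\]
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$, and $\mathbf 1_i$ for the $i$-th coordinate vector.

\subsection{Stochastic Quantization}

A message $v\in\R^d$ has range $R=\|v\|_\infty$. The levels are the $2^b$ odd multiples of $R/s$ in $[-R,R]$. The quantizer $\Q$ rounds each coordinate independently to one of its two adjacent levels so that $\E\Q(v)=v$, and $\Q(0)=0$. The payload is $bd$ bits and the scalar $R$. Given the past, the error $\epsilon=\Q(v)-v$ satisfies
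\begin{equation}\label{e:Q}
\epsilon_1,\dots,\epsilon_d\text{ are independent},\qquad \E\epsilon_i=0,\qquad|\epsilon_i|\le 2\|v\|_\infty/s .
\end{equation}

\subsection{Q-GADMM Operations}

Worker $n$ and its neighbors share a quantized model $\hat\theta_n$. The link between head $n$ and tail $m$ carries a scaled dual variable $u_{nm}$. From a deterministic initial point, each iteration updates the heads, then the tails, then the dual variables:
\begin{align}
\theta_n^{k+1}&=\arg\min_\theta\Big\{f_n(\theta)+\frac\rho2\sum_{m\sim n}\|\theta-\hat\theta_m^{k}+u_{nm}^k\|^2\Big\},\\
\theta_m^{k+1}&=\arg\min_\theta\Big\{f_m(\theta)+\frac\rho2\sum_{n\sim m}\|\hat\theta_n^{k+1}-\theta+u_{nm}^k\|^2\Big\},\\
u_{nm}^{k+1}&=u_{nm}^k+\hat\theta_n^{k+1}-\hat\theta_m^{k+1}.
\end{align}
Immediately after its own update, each worker quantizes and sends its model difference:
\begin{equation}
v_n^{k+1}=\theta_n^{k+1}-\hat\theta_n^k,\qquad \hat\theta_n^{k+1}=\hat\theta_n^k+\Q(v_n^{k+1})=\theta_n^{k+1}+\epsilon_n^{k+1}.
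\end{equation}
On a chain this is the algorithm of \cite{qgadmm} with a constant number of bits, as in its experiments. Setting all errors to zero gives GADMM. Fixed points of GADMM exist because the graph is connected, and at each of them all workers hold the same minimizer.

We next define the speed of GADMM. Let $A_h$ copy the model of each head onto its links, and let $H_h$ be the block-diagonal matrix of head Hessians. Put
\[
P_h=A_h(H_h/\rho+A_h^\top A_h)^{-1}A_h^\top,\qquad U_h=2P_h-I,
\]
and define $A_t,P_t,U_t$ for the tails in the same way. Then $0\preceq P_h,P_t\preceq I$, so $\|U_h\|,\|U_t\|\le1$. GADMM is an affine iteration with matrix
\[
T=\tfrac12(I+U_hU_t),
\]
as recalled in \eqref{e:z} below. The parallelogram law gives
\begin{equation}\label{e:firm}
\|Sz\|^2+\|z-Sz\|^2\le\|z\|^2\qquad\text{for }S=T\text{ and for }S=T^\top .
\end{equation}
Hence $T$ and $T^\top$ have the same fixed space and are strict contractions on its orthogonal complement. Let $\Pi$ be the orthogonal projection onto the fixed space. We call $(C,\gamma)$, with $C\ge1$ and $0<\gamma<1$, a \emph{rate of GADMM} if $\|T^k-\Pi\|\le C\gamma^k$ for all $k\ge0$. For every problem, $(1,\gamma)$ is a rate for all $\gamma$ close enough to $1$.

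\section{Convergence Analysis}

We first bound the ranges in an arbitrary linear feedback loop. The messages of all workers are listed in one sequence, in their order of transmission.

\begin{lemma}\label{l:range}
Let $v^1,v^2,\dots$ be messages whose errors $\epsilon^1,\epsilon^2,\dots$ satisfy \eqref{e:Q}. Suppose that
\[
v^j=h^j+\sum_{l<j}G_{jl}\,\epsilon^l,
\]
where the matrices $G_{jl}$ are deterministic and each $h^j$ is a bounded random vector. Suppose that there are numbers $w_j>0$ and $g\ge0$ such that
\begin{equation}\label{e:row}
\sum_{l<j}\frac{w_l^2}{w_j^2}\,\|G_{jl}^\top\mathbf 1_i\|^2\le g^2\qquad\text{for all }j\text{ and }i .
\end{equation}
If $\beta:=g\sqrt{22\ell}/s<1$, then for every $J$,
\[
\max_{j\le J}\frac{\Lp{\|v^j\|_\infty}}{w_j}\le\frac1{1-\beta}\,\max_{j\le J}\frac{\Lp{\|h^j\|_\infty}}{w_j}.
\]
\end{lemma}

The proof is in Appendix~\ref{a:range}. In Q-GADMM an error can circulate for a very long time when the chain is long or the data are ill-conditioned. Nevertheless, the row sums \eqref{e:row} are bounded by a constant, because they telescope under \eqref{e:firm} applied to the transposed iteration. This leads to the main theorem.

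\begin{theorem}\label{t:main}
Let $(C,\gamma)$ be a rate of GADMM, let $0<\eta<1$, and put $q=\gamma^{1-\eta}$. Suppose that
\begin{equation}\label{e:cond}
\beta^2:=\frac{22\,\ell}{s^2\gamma^6}\Big(17+\frac{2C^2}{\eta}\Big)<1 .
\end{equation}
Then almost surely all models of Q-GADMM converge to a common minimizer $\theta^\infty$, and for all $n$ and $k$,
\begin{equation}\label{e:bound}
\Lp{\|\hat\theta_n^k-\theta^\infty\|_\infty}\le\frac{B\,q^{k+1}}{(1-\beta)(1-q)} .
\end{equation}
Here $B=\sup_{n,\,k\ge1}\sqrt{\nu_n}\,q^{-k}\|\bar\theta_n^k-\bar\theta_n^{k-1}\|_\infty<\infty$, where $\bar\theta^k$ is the GADMM trajectory from the same initial point.

In particular, if $s^2>418\,\ell$, then Q-GADMM converges linearly, almost surely and in mean square, for every graph, every $\rho>0$ and every convex quadratic problem.
\end{theorem}

The proof is in Appendix~\ref{a:main}. It also shows that the quantization steps are almost surely summable, which was a hypothesis in \cite{qgadmm}. For $\gamma\ge1/2$, condition \eqref{e:cond} allows $\eta=O(C^2\ell/4^b)$. Thus each further bit divides the bound on the relative loss in the convergence exponent by about four.

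The next theorem covers losses such as regularized logistic regression near their minimizer.

\begin{theorem}\label{t:local}
Let the graph be a chain. Let each $f_n$ be convex, and twice continuously differentiable near a minimizer $\theta^*$ at which $\sum_n\nabla^2f_n(\theta^*)\succ0$. Suppose that \eqref{e:cond} holds for the Hessians $H_n=\nabla^2f_n(\theta^*)$. Let $\xi^k$ be the deviation of $(\hat\theta^k,u^k)$ from the unique fixed point. Then there is a constant $K$, independent of $\xi^0$, such that $\limsup_k\|\xi^k\|^{1/k}\le q$ with probability at least $1-K\|\xi^0\|^2$.
\end{theorem}

The proof is in Appendix~\ref{a:local}.

We now turn to other algorithms. On a quadratic problem, a method with constant parameters typically has the form
\begin{equation}\label{e:lin}
\xi^{k+1}=\mathcal A\xi^k+\mathcal B\epsilon^k,\qquad v^k=\mathcal C\xi^k+\mathcal D\epsilon^k .
\end{equation}
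Here $\xi^k$ is the deviation of a finite-dimensional state from the solution, $v^k=(v_1^k,\dots,v_N^k)$ lists the messages of iteration $k$, and $\epsilon^k$ lists their compression errors. The matrix $\mathcal D$ is strictly block lower triangular, so a message depends only on earlier errors. We call \eqref{e:lin} a \emph{linear method}. Its $r$-fold copy is the same method run on $r$ stacked copies of the problem, with messages in $\R^{rd}$. The two standard kinds of guarantee are as follows.

\begin{itemize}
\item The method \emph{tolerates relative error $\delta$ at rate $\gamma$} if, for every $r$, every trajectory of the $r$-fold copy with $\|\epsilon_n^k\|\le\delta\|v_n^k\|$ has $\|\xi^k\|=O(\gamma^k)$. Dimension-free linear convergence proofs for contractive compressors, such as that of EF21 \cite{ef21}, establish this property.

\item The method \emph{tolerates variance $\omega$ at rate $\gamma$} if $\E\|\xi^k\|^2=O(\gamma^{2k})$ from every initial state, for all independent unbiased compressors whose error on input $v$ satisfies $\E\|\epsilon\|^2\le\omega\|v\|^2$.
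\end{itemize}

\begin{theorem}\label{t:transfer}
Let $0<\gamma<q<1$. A linear method satisfies $\E\|\xi^k\|^2=O(q^{2k})$ in each of the following cases.
\begin{enumerate}
\item[(a)] It tolerates relative error $\delta$ at rate $\gamma$, and $s^2>88\,\ell/\delta^2$. The rounding is $\Q$, or any other rule with conditionally independent, mean-zero errors such that
\begin{equation}\label{e:float}
|\epsilon_i|\le\max\big\{\tfrac\delta2|v_i|,\ \tfrac2s\|v\|_\infty\big\}.
\end{equation}
\item[(b)] It tolerates variance $\omega$ at rate $\gamma$, it sends one message per iteration, and all matrices $\mathcal{CA}^\tau\mathcal B$ are symmetric. The rounding is $\Q$, with $s^2>22\,\ell/\omega$.
\item[(c)] It tolerates variance $\omega$ at rate $\gamma$, and $s^2>88\,\ell\ln(2Nd/\alpha)/\omega$ for some $\alpha\in(0,1)$. The rounding is $\Q$ in a uniformly random orthonormal basis that is drawn once. In this case the conclusion holds with probability at least $1-\alpha$ over the basis.
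\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:transfer}. We note two consequences.

\emph{Floating-point grids.} Stochastic rounding to the levels $\pm R(1+\delta/2)^{-j}$, $0\le j\le J$, satisfies \eqref{e:float} once $(1+\delta/2)^J\ge s$. For fixed $\delta$, part (a) therefore needs $O(\log\log d)$ levels, or $\log_2\ln\ln d+O(1)$ bits.

\emph{One-bit acceleration.} Consider a single quadratic with Hessian $H$ and condition number $\kappa$, and let the message be the gradient. The accelerated method of \cite{vaswani}, tuned for gradient estimates with $\E\|\hat g\|^2\le(1+\omega)\|\nabla f\|^2$, has constant parameters. It contracts a positive definite quadratic Lyapunov function in expectation by the factor $1-1/((1+\omega)\sqrt\kappa)$. Its matrices $\mathcal{CA}^\tau\mathcal B$ are polynomials in $H$, so part (b) applies with $b=1$ and $\omega=23\,\ell$. Asymptotically, the method then needs $O(\sqrt\kappa\,\ell)$ iterations per digit. The worst-case variance of this quantizer is $d-1$, which would give only $O(\sqrt\kappa\,d)$.

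\section{Divergence Results}

A single family of problems shows that both the doubly logarithmic term and the independence of the roundings are needed.

\begin{theorem}\label{t:lower}
Let $\rho>0$, $b\ge1$ and $d>(88s)^2$. There is a two-worker least-squares problem with all Hessian eigenvalues in $[\rho/3,119\rho]$, for which $(1,3/4)$ is a rate of GADMM, and for which the following hold from the zero initial point.
\begin{enumerate}
\item[(a)] If $\ln d\ge(176s)^2$, then Q-GADMM satisfies, for all $k\ge1$,
\[
\Pr\big(\|\hat\theta_2^k\|_\infty\ge\tfrac67\,8^{k-1}\big)\ge\big(1-e^{-\sqrt d}\big)^{k-1}.
\]
In particular, $\E\|\hat\theta_2^k\|\to\infty$.
\item[(b)] Replace $\Q$ by any rule that uses the same levels, fixes coordinates that lie on a level, rounds the others to an adjacent level, and rounds equal coordinates equally. Then $\|\hat\theta_2^k\|_\infty\ge\frac67\,8^{k-1}$ for all $k\ge1$.
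\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:lower}. Let $b^*(d)$ be the least number of bits with which Q-GADMM converges in mean square on all least-squares problems of dimension $d$. Theorems~\ref{t:main} and~\ref{t:lower}(a) give
\begin{equation}
b^*(d)=\tfrac12\log_2\ln d+O(1).
\end{equation}

Part (b) covers nearest rounding with a fixed rule for ties. It also covers stochastic rounding driven by one uniform random number shared by all coordinates. On every input, that rule has the same mean and the same mean squared error as $\Q$. Consequently, no analysis that uses only these two quantities can prove Theorem~\ref{t:main}.

The constants give the following numerical values. With $b=7$, Q-GADMM converges on every problem with $d\le10^{16}$, whereas its nearest-rounding version can diverge for $d\ge1.25\times10^8$. With $b=8$, $d\le10^9$, $C=1$ and $\gamma\ge0.99$, condition \eqref{e:cond} holds with $\eta=0.02$, so at most $2\%$ of the exponent $\ln(1/\gamma)$ is lost. The constant in Theorem~\ref{t:lower}(a) is not optimized, and that statement applies only in extremely large dimension.

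\section{Conclusion}

This article determined, up to an additive constant, the number of bits that Q-GADMM needs for least squares. The answer, $\frac12\log_2\ln d$, is exponentially smaller than variance bounds suggest, and the same saving applies to every linear method that tolerates contractive compression. For non-quadratic losses our guarantee is only local. We also did not determine the additive constant, and our sufficient condition does not reach the two bits used in the six-dimensional experiment of \cite{qgadmm}.

\section{Appendices}

\subsection{Proof of Lemma~\ref{l:range}}\label{a:range}

We use the following inequality \cite{rio}. If $Z_1,Z_2,\dots$ is a finite sequence of real martingale differences and $p\ge2$, then
\[
\Lp{\textstyle\sum_tZ_t}^2\le(p-1)\sum_t\Lp{Z_t}^2 .
\]

Let $M=\max_{j\le J}\Lp{\|v^j\|_\infty}/w_j$. It is finite because each message is bounded. Fix $j\le J$ and a coordinate $i$. Then
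\[
[v^j-h^j]_i=\sum_{l<j}\sum_{i'=1}^d[G_{jl}]_{ii'}\,\epsilon^l_{i'} .
\]
By \eqref{e:Q}, these terms are martingale differences in the lexicographic order of $(l,i')$, and $\Lp{\epsilon^l_{i'}}\le2Mw_l/s$. Together with \eqref{e:row}, this gives
\[
\Lp{[v^j-h^j]_i}\le2\sqrt p\,gMw_j/s .
\]
Now use $\|x\|_\infty^p\le\sum_i|x_i|^p$ and $d^{1/p}\le\sqrt e$. Since $8e<22$,
\[
\Lp{\|v^j-h^j\|_\infty}\le\sqrt{8e\ell}\,gMw_j/s\le\beta Mw_j .
\]
Therefore $M\le\max_{j\le J}\Lp{\|h^j\|_\infty}/w_j+\beta M$, which is the claim. \done

\subsection{Proof of Theorem~\ref{t:main}}\label{a:main}

\emph{Step 1: response to the errors.} All updates are affine. Every variable of Q-GADMM is therefore the sum of its GADMM value and a linear response to the errors. For the message $v_n^k$, the GADMM value is $h_n^k=\bar\theta_n^k-\bar\theta_n^{k-1}$. To compute the response, we drop the linear terms of the losses and set all variables to zero for $k\le0$.

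Let $x^k,\hat x^k,a^k$ be the models, quantized models and errors of the heads, copied onto the links. Let $y^k,\hat y^k,c^k$ be those of the tails. Put $z^k=\hat x^k+u^{k-1}$. The updates give
\[
\hat y^k=P_tz^k+c^k,\qquad u^k=z^k-\hat y^k,\qquad x^{k+1}=P_h(\hat y^k-u^k)=P_h(U_tz^k+2c^k).
\]
Since $P_hU_t+I-P_t=T$, it follows that
\begin{equation}\label{e:z}
z^{k+1}=Tz^k+U_hc^k+a^{k+1},\qquad\text{so}\qquad z^k=\sum_{\tau\ge0}T^\tau\big(a^{k-\tau}+U_hc^{k-1-\tau}\big).
\end{equation}
The messages of the tails and of the heads, copied onto the links, are
\begin{align}
y^{k+1}-\hat y^k&=P_t(T-I)z^k+(P_tU_h-I)c^k+P_ta^{k+1},\label{e:vt}\\
x^{k+1}-\hat x^k&=P_hU_t(T-I)z^{k-1}+P_h(U_tU_h-2I)c^{k-1}+(P_hU_t-I)a^k+2P_hc^k .\label{e:vh}
\end{align}
For $k\ge1$, the first identity in \eqref{e:z} also holds for the deviation of a full trajectory from a fixed point. With zero errors it shows that $h_n^k=O(\gamma^k)$. Thus $B<\infty$.

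\emph{Step 2: the distant past.} We claim that, for $\|\phi\|\le1$,
\begin{equation}\label{e:past}
\sum_{\tau\ge0}q^{-2\tau}\|(T^\top)^\tau(T^\top-I)\phi\|^2\le C^2/\eta .
\end{equation}
Let $\phi_\tau=(T^\top)^\tau(I-\Pi)\phi$ and $E_\tau=\|\phi_\tau\|^2\le\min\{1,C^2\gamma^{2\tau}\}$. The squared norm in \eqref{e:past} equals $\|\phi_{\tau+1}-\phi_\tau\|^2$, which is at most $E_\tau-E_{\tau+1}$ by \eqref{e:firm}. If $E_\tau>0$, then $q^{-2\tau}=(\gamma^{-2\tau})^{1-\eta}\le C^2E_\tau^{\eta-1}$. The sum is therefore at most
\[
C^2\sum_{\tau:\,E_\tau>0}E_\tau^{\eta-1}(E_\tau-E_{\tau+1})\le C^2\int_0^1E^{\eta-1}\,dE=C^2/\eta .
\]

\emph{Step 3: row sums.} Give the message $v_n^k$ the weight $q^k/\sqrt{\nu_n}$. Let $\phi_{n,i}$ be the unit vector that has the entry $\nu_n^{-1/2}$ in coordinate $i$ of every link of worker $n$, and zeros elsewhere. These vectors are orthonormal among the heads, and also among the tails. Moreover,
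\[
a^k=\sum_{n\text{ head}}\sum_i\sqrt{\nu_n}\,[\epsilon_n^k]_i\,\phi_{n,i},
\]
and likewise for $c^k$. The inner product of $\phi_{n,i}$ with \eqref{e:vt} or \eqref{e:vh}, as appropriate, is $\sqrt{\nu_n}\,[v_n^{k+1}]_i$. By Bessel's inequality, a term $Fa^{k+1-\tau}$ or $Fc^{k+1-\tau}$ thus contributes at most $q^{-2\tau}\|F^\top\phi_{n,i}\|^2$ to the row sum \eqref{e:row}.

In \eqref{e:vh}, the last three matrices have norms at most $3$, $2$ and $2$, and their lags are at most $2$. By \eqref{e:z}, the first term involves only other errors. It consists of two series, with lags $\tau+2$ and $\tau+3$. Each is bounded by \eqref{e:past} with $\phi=U_tP_h\phi_{n,i}$. The row sum of a head is therefore at most
\[
q^{-6}\big(9+4+4+2C^2/\eta\big)\le\gamma^{-6}\big(17+2C^2/\eta\big)=:g^2 .
\]
In the same way, \eqref{e:vt} gives the smaller bound $q^{-4}(5+2C^2/\eta)$ for a tail. Lemma~\ref{l:range} now yields
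\begin{equation}\label{e:R}
\Lp{\|v_n^k\|_\infty}\le Bq^k/(1-\beta).
\end{equation}

\emph{Step 4: convergence.} By \eqref{e:R}, $\sum_k\tilde q^{-k}\|v_n^k\|_\infty<\infty$ almost surely for every $\tilde q\in(q,1)$. Since $\|\hat\theta_n^k-\hat\theta_n^{k-1}\|_\infty\le\|v_n^k\|_\infty$, each $\hat\theta_n^k$ converges linearly. The errors are summable, so $\theta_n^k$ has the same limit. Because $T^k\to\Pi$, \eqref{e:z} shows that $z^k$ converges, and hence so does $u^k$. The limit is a fixed point of GADMM, so all models tend to one minimizer. Summing \eqref{e:R} over the iterations after $k$ gives \eqref{e:bound}.

Finally, suppose that $s^2>418\,\ell=22\cdot19\,\ell$. Then \eqref{e:cond} holds with $C=1$ and with $\gamma$ and $\eta$ close enough to $1$. Mean-square convergence follows because $p\ge2$. \done

\subsection{Proof of Theorem~\ref{t:local}}\label{a:local}

For the Hessians $H_n$, a fixed vector of $T$ gives a fixed point of GADMM without linear terms. Its common model is zero because $\sum_nH_n\succ0$. Its dual variables then sum to zero at every worker, so on a chain they vanish. Hence $\Pi=0$.

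Each local update is a proximal map of $f_n$, evaluated at an affine function of $(\xi^{k-1},\xi^k)$. By the implicit function theorem, this map is differentiable at the fixed point, with the derivative of the quadratic model. Q-GADMM is therefore the quadratic iteration with a remainder $r_n^k$ added to $\theta_n^k$. Given $\alpha>0$, set the remainder to zero whenever the argument of the map lies outside a small enough ball. The modified iteration satisfies
\[
\|r^k\|\le\alpha\big(\|\xi^{k-1}\|+\|\xi^k\|\big).
\]
For some $\alpha'>0$, it coincides with Q-GADMM on the event that its deviations satisfy $\sup_k\|\xi^k\|\le\alpha'$. We analyze the modified iteration.

For a sequence $x$, write $|x|_J=\max_{k\le J}q^{-k}\Lp{\|x^k\|}$. A remainder affects later variables exactly as a rounding error does. Since $\Pi=0$, all responses at lag $\tau$ are $O(\gamma^\tau)$, and $\gamma<q$. Apply Lemma~\ref{l:range} with the row sums of Appendix~\ref{a:main}, including the contribution of the remainders in $h$. With a constant $K_0$ independent of $J$, $\alpha$ and $\xi^0$, we obtain
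\[
|\epsilon|_J\le K_0\big(\|\xi^0\|+|r|_J\big),\qquad|\xi|_J\le K_0\big(\|\xi^0\|+|\epsilon|_J+|r|_J\big),\qquad|r|_J\le K_0\alpha|\xi|_J .
\]
All these quantities are finite. For small $\alpha$, it follows that $\E\|\xi^k\|^2\le K_1q^{2k}\|\xi^0\|^2$ for all $k$. Thus $\limsup_k\|\xi^k\|^{1/k}\le q$ almost surely. By Markov's inequality and a union bound,
\[
\Pr\Big(\sup_k\|\xi^k\|>\alpha'\Big)\le\frac{K_1\|\xi^0\|^2}{\alpha'^2(1-q^2)} ,
\]
which completes the proof. \done

\subsection{Proof of Theorem~\ref{t:transfer}}\label{a:transfer}

In all three cases, taking zero errors shows that $\mathcal A$ has spectral radius at most $\gamma$. Hence errors that are $O(q^k)$ in $L^2$ produce states that are $O(q^k)$ in $L^2$. Write
\[
v^k=h^k+\sum_{\tau=0}^kG_\tau\epsilon^{k-\tau},\qquad h^k=\mathcal{CA}^k\xi^0,\qquad G_0=\mathcal D,\qquad G_\tau=\mathcal{CA}^{\tau-1}\mathcal B\quad(\tau\ge1),
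\]
or $v=h+G\epsilon$ for short.

\emph{(a), Step 1: weights.} For complex $\zeta$ with $|\zeta|=q$, let $\hat G(\zeta)=\mathcal D+\mathcal C(\zeta I-\mathcal A)^{-1}\mathcal B$. Let $\mathcal K\subset\R^N$ be the convex hull of the vectors
\[
\Big(\delta^2\|(\hat G(\zeta)a)_n\|^2-\|a_n\|^2\Big)_{n=1}^N,\qquad|\zeta|=q,\quad a\in\mathbb C^{Nd},\quad\|a\|=1 .
\]
This set is compact. We claim that it does not meet the nonnegative orthant. Otherwise there are finitely many pairs $(\zeta_j,a^{(j)})$, with $|\zeta_j|=q$ and $a^{(j)}\ne0$, such that
\[
\sum_j\|a_n^{(j)}\|^2\le\delta^2\sum_j\|(\hat G(\zeta_j)a^{(j)})_n\|^2\qquad\text{for all }n .
\]
Each pair gives a complex trajectory of \eqref{e:lin}, with
\[
\epsilon^k=\zeta_j^ka^{(j)},\qquad\xi^k=\zeta_j^k(\zeta_jI-\mathcal A)^{-1}\mathcal Ba^{(j)},\qquad v^k=\zeta_j^k\hat G(\zeta_j)a^{(j)} .
\]
Stack all their real and imaginary parts. The result is a trajectory of a copy of the method with $\|\epsilon_n^k\|\le\delta\|v_n^k\|$ and $\|\xi^k\|=q^k\|\xi^0\|$. Its initial state is nonzero, since otherwise the triangularity of $\mathcal D$ would force $\epsilon^0=0$. This contradicts the hypothesis and proves the claim.

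Strict separation gives a vector $\mu\ge0$ with $\max_{x\in\mathcal K}\langle\mu,x\rangle<0$. By compactness we may perturb $\mu$ so that all $\mu_n>0$. By Parseval's identity, $G$ then has operator norm at most $1/\delta$ for the norm
\[
\|x\|_w^2=\sum_{n,k}\|x_n^k\|^2/w_{n,k}^2,\qquad w_{n,k}=q^k/\sqrt{\mu_n}.
\]

\emph{(a), Step 2: comparison.} Consider the same method with the errors
\begin{equation}\label{e:cmp}
\tilde\epsilon_i=\tfrac\delta2\,\sigma_iv_i+\tfrac2s\,\sigma_i'\|v\|_\infty ,
\end{equation}
where all $\sigma_i$ and $\sigma_i'$ are fresh independent uniform signs. We show that this replacement does not decrease $\E\|\xi^k\|^2$.

Fix $k$. Let $x$ list $\xi^0$ and the errors preceding the $j$-th message, so that this message is a linear function $v(x)$. Let $\psi_j(x)$ be the expectation of $\|\xi^k\|^2$ when all errors from the $j$-th onward follow \eqref{e:cmp}. Each $\psi_j$ is convex, by backward induction from the convex function $\|\xi^k\|^2$. Indeed, for fixed $\sigma$, the function
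\[
(x,t)\mapsto\E_{\sigma'}\,\psi_{j+1}\big(x,\ \tfrac\delta2\operatorname{diag}(\sigma)v(x)+t\sigma'\big)
\]
is convex and even in $t$, so it is nondecreasing for $t\ge0$. Substituting the nonnegative convex function $t=2\|v(x)\|_\infty/s$ preserves convexity.

Next, let $Z$ have mean zero and $|Z|\le t:=\max\{t_1,t_2\}$. For convex $\psi$,
\[
\E\psi(Z)\le\E\psi(t\sigma_1)\le\E\psi(t_1\sigma_1+t_2\sigma_1').
\]
The first inequality bounds $\psi$ by its chord on $[-t,t]$, and the second is Jensen's inequality. Applying this to one coordinate at a time shows that the true error satisfies $\E[\psi_{j+1}(x,\epsilon)\mid\text{past}]\le\psi_j(x)$. Iterating over $j$ proves the comparison.

\emph{(a), Step 3: the comparison process.} Condition on all the signs $\sigma$. Then $\tilde\epsilon=\mathcal Ev+\epsilon'$, where $\mathcal E$ is a deterministic diagonal operator of norm $\delta/2$ and $\epsilon'$ satisfies \eqref{e:Q}. Thus
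\[
v=(I-G\mathcal E)^{-1}h+(I-G\mathcal E)^{-1}G\epsilon' .
\]
Since $G\mathcal E$ has norm at most $1/2$, the first term has norm at most $2\|h\|_w<\infty$. The operator acting on $\epsilon'$ is strictly lower triangular and has norm at most $2/\delta$. The norm of a row is at most the operator norm, so \eqref{e:row} holds with $g=2/\delta$. By Lemma~\ref{l:range}, the ranges are $O(q^k)$ in $L^p$, uniformly in $\sigma$. The same then holds for $\tilde\epsilon^k$ and for the state.

\emph{(b)} We may assume that $\mathcal C\ne0$. Fix $i$, start from a state with $\mathcal C\xi^0\ne0$, and use the admissible errors $\epsilon^k=\pm\sqrt\omega\,\|v^k\|\mathbf 1_i$ with independent uniform signs. By hypothesis, $W=\sum_kq^{-2k}\E\|v^k\|^2$ is finite, and it is positive. Orthogonality of martingale differences gives
\[
W\ge\omega W\sum_\tau q^{-2\tau}\|G_\tau\mathbf 1_i\|^2 .
\]
Since $G_\tau=G_\tau^\top$, condition \eqref{e:row} holds with $w_k=q^k$ and $g^2=1/\omega$. Lemma~\ref{l:range} applies.

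\emph{(c)} Draw $\xi^0$ uniformly from a basis of the state space. Use the admissible errors $\epsilon_n^k=\sqrt{\omega/d}\,\|v_n^k\|\sigma$, with fresh sign vectors $\sigma$. The numbers $W_n=\sum_kq^{-2k}\E\|v_n^k\|^2$ are finite, by the hypothesis and the triangularity of $\mathcal D$. If $G_\tau^{nm}$ denotes a block of $G_\tau$, orthogonality gives
\[
W_n\ge\frac\omega d\sum_{m,\tau}q^{-2\tau}\|G_\tau^{nm}\|_F^2\,W_m .
\]
A worker with $W_n=0$ has $h_n=0$ for every initial state and is unaffected by workers with $W_m>0$. Such workers only ever send zero, and we discard them. For the others, the matrix
\[
\Sigma_n=\sum_{m,\tau}q^{-2\tau}\frac{W_m}{W_n}\,G_\tau^{nm}(G_\tau^{nm})^\top
\]
has trace at most $d/\omega$. With the weights $q^k\sqrt{W_n}$, the row sums \eqref{e:row} in the random basis $o_1,\dots,o_d$ are at most $o_i^\top\Sigma_no_i$.

For a unit vector $x$, the even moments of $\sqrt d\,\langle o_i,x\rangle$ are at most those of a standard Gaussian. Hence $\E\exp(d\langle o_i,x\rangle^2/4)\le\sqrt2$. Diagonalizing $\Sigma_n$ and using Jensen's inequality gives $\E\exp(\omega\,o_i^\top\Sigma_no_i/4)\le\sqrt2$. By Markov's inequality and a union bound, \eqref{e:row} holds with $g^2=4\ln(2Nd/\alpha)/\omega$, except with probability $\alpha$. Lemma~\ref{l:range} applies. \done

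\subsection{Proof of Theorem~\ref{t:lower}}\label{a:lower}

\emph{The problem.} Put $m=(88s)^2$. Choose $M=\lfloor d/(m+1)\rfloor\ge1$ disjoint groups of $m$ coordinates, and assign to group $j$ one further coordinate $i_j$ of its own, called its \emph{receiver}. All coordinates other than receivers are called \emph{ordinary}. Let $\chi_j$ be the indicator vector of group $j$ divided by $\sqrt m$, and set
\[
P=\frac12I+\frac14\sum_{j=1}^M\big(\mathbf 1_{i_j}\chi_j^\top+\chi_j\mathbf 1_{i_j}^\top\big).
\]
The eigenvalues of $P$ lie in $[1/4,3/4]$. Worker 1 is the head and worker 2 is the tail, with
\[
f_1(\theta)=\frac{119\rho}2\|\theta\|^2,\qquad f_2(\theta)=\frac\rho2\,\theta^\top(P^{-1}-I)\theta-\rho\,\langle P^{-1}\mathbf 1_{i_1},\theta\rangle .
\]
The Hessian eigenvalues lie in $[\rho/3,119\rho]$, so both functions are least-squares losses up to constants. Also $\|T\|\le3/4$, because $\|2P-I\|\le1/2$. With $z^k=\hat\theta_1^k+u^{k-1}$, the updates are
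\begin{equation}\label{e:two}
\theta_2^k=Pz^k+\mathbf 1_{i_1},\qquad u^k=z^k-\hat\theta_2^k,\qquad\theta_1^{k+1}=(\hat\theta_2^k-u^k)/120 .
\end{equation}

\emph{An invariant.} Define the norm
\[
\|x\|_*=\max\Big\{\max_{i\text{ receiver}}|x_i|,\ s\max_{i\text{ ordinary}}|x_i|\Big\}\ge\|x\|_\infty .
\]
A rounding error is at most $2\|v\|_\infty/s$ in each coordinate, so $\|\Q(v)\|_*\le3\|v\|_*$. The same holds for the rules in (b). Let $R_k=\|v_2^k\|_\infty$, and let $\mathcal H_k$ be the statement that $R_k\ge1$ and
\[
\|\hat\theta_2^{k-1}\|_*\le\frac{R_k}7,\qquad\|z^k\|_*\le\frac{3R_k}{16},\qquad\|\hat\theta_1^k\|_*\le\frac{R_k}{64},\qquad\max_{i\text{ ordinary}}|[v_2^k]_i|\le\frac{R_k}{4s}.
\]
Statement $\mathcal H_1$ holds, since $\hat\theta_1^1=z^1=0$ and $v_2^1=\mathbf 1_{i_1}$.

Assume $\mathcal H_k$, and write $R=R_k$ and $\Delta=\hat\theta_2^k-\hat\theta_2^{k-1}$. Every ordinary coordinate of $\Delta$ equals $\pm R/s$, and $\|\Delta\|_\infty=\|\Delta\|_*=R$. Consequently
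\begin{equation}\label{e:size}
\tfrac67R\le\|\hat\theta_2^k\|_\infty\le\|\hat\theta_2^k\|_*\le\tfrac87R .
\end{equation}
Call a group \emph{aligned} if $\Delta$ is constant on it. We show that if some group is aligned, then $R_{k+1}\ge8R$ and $\mathcal H_{k+1}$ holds.

By \eqref{e:two}, $\|u^k+\Delta\|_*\le(\frac3{16}+\frac17)R\le R/3$. Hence $\|\theta_1^{k+1}\|_*\le(\frac87+\frac43)R/120\le R/48$. After the head rounds,
\[
\|\hat\theta_1^{k+1}\|_*\le\frac R{64}+3\Big(\frac R{48}+\frac R{64}\Big)=\frac R8 .
\]
It follows that $\|z^{k+1}+\Delta\|_*\le R/2$ and $\|z^{k+1}\|_*\le3R/2$.

On an aligned group $j$, all coordinates of $z^{k+1}$ have the same sign and magnitude at least $R/(2s)$. Thus $|\langle\chi_j,z^{k+1}\rangle|\ge44R$. Since $v_2^{k+1}=Pz^{k+1}+\mathbf 1_{i_1}-\hat\theta_2^k$ and $R\ge1$, the receiver of that group gives
\[
R_{k+1}\ge\big(11-\tfrac34-1-\tfrac87\big)R\ge8R .
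\]
For every ordinary coordinate $i$,
\[
s\,|[v_2^{k+1}]_i|\le\Big(\frac34+\frac{3s}{8\sqrt m}+\frac87\Big)R\le2R\le\frac{R_{k+1}}4 .
\]
The bounds $8R/7$, $3R/2$ and $R/8$ obtained above, together with $R_{k+1}\ge8R$, give the other three inequalities of $\mathcal H_{k+1}$.

\emph{Part (a).} Under $\mathcal H_k$, each ordinary coordinate rounds upward independently with probability at least $3/8>1/e$. The conditional probability that no group is aligned is therefore at most $\exp(-Me^{-m})$. We have $M\ge d/(2m+2)\ge de^{-m}$, and $\ln d\ge4m$ by assumption. Hence $Me^{-m}\ge\sqrt d$. With probability at least $(1-e^{-\sqrt d})^{k-1}$, statement $\mathcal H_k$ holds and $R_k\ge8^{k-1}$. The claim follows from \eqref{e:size}.

\emph{Part (b).} Vectors that are constant on each group form a subspace. It contains $\mathbf 1_{i_1}$ and is preserved by $P$ and by the rounding rule. Every group is therefore aligned at every iteration, and \eqref{e:size} gives the claim. \done

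\end{document}
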